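# On the Boosting Rate of Top-Down Decision Trees for a Given Class of Node Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Kearns and Mansour bounded the number of splits that top-down decision tree algorithms need to reach error $\epsilon$ under the Weak Hypothesis Assumption. They left open whether the dependence on $\epsilon$ can be improved, and whether their three splitting criteria really differ. We relate both questions to one invariant of the node functions.

Suppose that the nodes may use a subclass of a class $H$, together with a sufficiently large constant number of boolean attributes, and that the advantage $\gamma$ is a sufficiently small constant. If $H$ is infinite and has finite Littlestone dimension, its dual thicket density is an integer $r\ge1$. We prove that the worst-case number of splits is then
$$\Theta\left(\log^r\frac1\epsilon\right),\qquad \Theta\left(\log^{2r}\frac1\epsilon\right),\qquad \Theta\left(\frac1\epsilon\log^{2r-1}\frac1\epsilon\right)$$
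for the square-root, entropy and Gini criteria respectively. If $H$ has infinite Littlestone dimension and $1/(2\gamma)$ attributes are allowed, every strictly concave criterion needs $(1/\epsilon)^{\Omega(1/\gamma^2)}$ splits in the worst case. This matches the best bound of Kearns and Mansour.

In all our lower bounds, the target is computed exactly by a tree whose size is independent of $\epsilon$. For example, with axis-parallel cuts in the plane and a suitable distribution, each of the three criteria needs $(1/\epsilon)^{\Omega(k^2)}$ splits to learn $2k$ parallel stripes.

## 1 Introduction

Programs such as CART [7] and C4.5 [13] grow a decision tree by repeatedly making the split that most reduces a measure of impurity. Kearns and Mansour [10] explained this procedure as a form of boosting. If some node function has advantage $\gamma$ over random guessing on every distribution, then error $\epsilon$ is reached after
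$$2^{O(1/(\gamma^2\epsilon^2))},\qquad (1/\epsilon)^{O(\log(1/\epsilon)/\gamma^2)},\qquad (1/\epsilon)^{O(1/\gamma^2)}$$
splits for the Gini criterion, the entropy, and the square-root criterion that they introduced. They had no lower bounds separating the criteria. They used the majority function to show that any tree may need size exponential in $1/\gamma$, and they left the dependence of the size on $\epsilon$ open.

These bounds are the same for every class of node functions. An actual program, however, uses a particular class, such as thresholds on real attributes or equality tests on categorical ones. For such classes the smallest accurate tree does not grow as $\epsilon\to0$. Indeed, Bressan et al. [8] show that for node functions of finite VC dimension, weak approximation on every distribution implies arbitrarily good approximation at constant depth. Any dependence on $\epsilon$ must then come from the greedy algorithm.

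In this paper we study that dependence class by class. We take the worst case over subclasses of a base class $H$, to which a bounded number of boolean attributes may be added. When $H$ has finite Littlestone dimension, we determine the worst-case size up to a constant factor for all three criteria (Theorem 4.1). On every infinite class of this kind, the ranking suggested in [10] is strict. Gini is exponentially worse than the other two criteria, and the size for entropy is the square of the size for the square root. We also show that no strictly concave criterion has a better rate than the square root (Theorem 4.2). When the Littlestone dimension is infinite, the bound $(1/\epsilon)^{O(1/\gamma^2)}$ cannot be improved by any such criterion. For smooth criteria this happens already in the plane, for a target with an exact tree of size $O(1/\gamma)$ (Theorem 4.3).

Work following [10] includes an experimental comparison of the criteria [9], and extensions to multi-way splits [11], information-based assumptions [15] and noise [4]. Nock and Nielsen [12] compare the criteria from a worst-case computational standpoint and arrive at a similar ranking. The closest size lower bounds that we know are those of Blanc, Lange and Tan [6] for the uniform distribution, and of Blanc, Lange, Qiao and Tan [5] for smoothed product distributions. Those bounds grow with the complexity of the target. Here the target and the advantage stay fixed while $\epsilon$ decreases.

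The invariant that governs our rates is the thicket density of Bhaskar [2], which has its origin in the model theory of Shelah [14]. It describes how many nonempty leaves a tree of given depth can have. Our main task is to find out how much of this room the greedy algorithm can be forced to use.

## 2 The Algorithm and Its Gain Function

Fix a boolean target $f$ on a set $X$, a distribution $P$ on $X$, and a class $F$ of boolean node functions, also called *tests*. All classes are taken to contain the constants and to be closed under negation.

For $A\subseteq X$, let $a$ and $b$ be the probabilities of the positive and negative examples in $A$. We call $[A]=(a,b)$ the *mass vector* of $A$. Its *weight* is $w=a+b$, its *positive fraction* is $q=a/w$, its *odds* are $a/b$, and its *minority mass* is $m=\min(a,b)$. We identify a node with the set of inputs that reach it. Leaves carry majority labels, so the error of a tree is the sum of the minority masses of its leaves. Minority mass is superadditive, so splitting never increases the error.

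A *criterion* is a concave function $G$ on $[0,1]$, symmetric about $1/2$, with $G(0)=0$. Positive multiples of $G$ give the same algorithm. We normalize the *three standard criteria* as
$$\sqrt{q(1-q)},\qquad -q\ln q-(1-q)\ln(1-q),\qquad q(1-q).$$
Put $\Phi(a,b)=wG(q)$. The *gain* of cutting a set with mass vector $s$ from a node with mass vector $v$ is
$$D_v(s)=\Phi(v)-\Phi(s)-\Phi(v-s).$$
We also write sets in place of their mass vectors.

The algorithm $\mathbf{TopDown}_{F,G}$ of [10] starts from a single leaf. At each step it makes a split of largest gain, over all leaves and all tests. It halts if no gain is positive. As in [10], probabilities are computed exactly and there is no pruning. We assume that the largest gain at each leaf is attained. All our bounds hold however ties are broken.

The function $\Phi$ is concave and homogeneous. Hence $D_v$ is nonnegative and convex, with $D_v(s)=D_v(v-s)$ and $D_v(0)=0$. It follows that
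$$D_v(\alpha s+\mu v)\le\alpha D_v(s)\qquad\text{if }\alpha,\mu\ge0\text{ and }\alpha+\mu\le1. \tag{1}$$
This is a simple case of Blackwell's comparison of experiments [3], and it is our main tool for predicting the algorithm's choices. If $G$ is strictly concave, then $D_v(s)>0$ unless $s$ is a multiple of $v$.

## 3 Weak Hypotheses and the Rank of a Class

Following [10], $f$ *$\gamma$-satisfies the Weak Hypothesis Assumption* with respect to $F$ if, on every distribution over $X$, some member of $F$ has error at most $1/2-\gamma$.

**Definition 1** *Let $H$ be a class of boolean functions on a set $Y$. An **$(H,k,\gamma)$-instance** consists of:*

- *a domain $X\subseteq Y\times\{0,1\}^k$ and a distribution $P$ on it;*
- *a class $F$ made up of a subclass of $H$, applied to the first coordinate, and the $k$ boolean attributes;*
- *a target $f$ that $\gamma$-satisfies the Weak Hypothesis Assumption with respect to $F$.*

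*Let $t_G(H,k,\gamma,\epsilon)$ be the supremum, over these instances, of the number of splits that $\mathbf{TopDown}_{F,G}$ needs to reach error at most $\epsilon$.*

Our general lower bounds use both the extra attributes and the passage to a subclass. Some such freedom is needed: if $F$ contains all functions, then it contains the target, and one split suffices.

**Definition 2** *A set $A\subseteq Y$ carries a **$(0,n)$-comb** if it is nonempty. It carries a **$(j,n)$-comb** over $H$ if there are $h_1,\dots,h_n\in H$ such that each of the $n$ sets*
$$A\cap\{h_1=\dots=h_{i-1}=0,\ h_i=1\}$$
*carries a $(j-1,n)$-comb. The **rank** $r(H)$ is the supremum of those $j$ for which $Y$ carries a $(j,n)$-comb for every $n$.*

Carrying a comb is inherited by supersets. A $(j,n)$-comb gives a tree of depth $jn$ with at least $n^j$ nonempty leaves. Conversely, by Lemma 5.2 below, a tree of depth $d$ over a class of rank $r$ has $O(d^r)$ nonempty leaves. Thus the rank is the dual thicket density of [2]. That this density is an integer is known; see [2], where the fact is credited to Freitag and Mubayi and independently to Bhaskar.

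The classes of rank $0$ are the finite ones. The basic class of rank $r$ consists of the tests "$y_j=c$" on $r$ categorical attributes with infinitely many values. Testing the attributes one after another gives an $(r,n)$-comb. There is no $(r+1,2)$-comb, because every nontrivial test fixes a new attribute on one of its sides.

We say that $H$ *contains $N$ thresholds* if there are points $y_1,\dots,y_N$ and functions $h_1,\dots,h_N\in H$ with $h_i(y_j)=1$ exactly when $i\le j$. A theorem of Shelah [14] (see [1, Theorem 3]) says that a class has infinite Littlestone dimension if and only if it contains $N$ thresholds for every $N$.

This condition is equivalent to $r(H)=\infty$. In one direction, $n^j$ thresholds give a $(j,n)$-comb. In the other, a $(j,2)$-comb gives a complete tree of depth $j$ with nonempty leaves. So infinite rank makes the Littlestone dimension of the dual class infinite, and containing thresholds is a self-dual property.

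## 4 Statement of the Main Results

Throughout, $L=\ln(1/\epsilon)$.

**Theorem 4.1** *There are absolute constants $k_0$ and $\gamma_0>0$ with the following property. Let $H$ have rank $r$, where $1\le r<\infty$, and fix $k\ge k_0$ and $0<\gamma\le\gamma_0$. Then, as $\epsilon\to0$,*
$$t_G(H,k,\gamma,\epsilon)=\begin{cases}\Theta(L^r)&\text{for the square-root criterion,}\\ \Theta(L^{2r})&\text{for the entropy criterion,}\\ \Theta(L^{2r-1}/\epsilon)&\text{for the Gini criterion.}\end{cases}$$
*The implied constants depend on $H$, $k$ and $\gamma$. The upper bounds hold for every $k$ and $\gamma$, and for $r=0$ all three quantities are $O(1)$. The lower bounds use one fixed target, which has an exact tree with $k_0$ internal nodes.*

The next theorem rules out a better rate from a new strictly concave criterion.

**Theorem 4.2** *Let $G$ be any strictly concave criterion.*

*(a) If $H$ has rank $r$, where $1\le r<\infty$, then $t_G(H,k,\gamma,\epsilon)=\Omega(L^r)$ for some $k$ and $\gamma$ that depend only on $G$ and $r$.*

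*(b) If $H$ has infinite rank, $\gamma\le1/100$, $k\ge1/(2\gamma)$ and $\epsilon\le e^{-20}$, then*
$$t_G(H,k,\gamma,\epsilon)\ge(1/\epsilon)^{1/(5000\gamma^2)}.$$

*In both cases the target is a majority of boolean attributes and does not depend on $\epsilon$.*

In these two theorems the hard distribution may depend on $\epsilon$. In the plane, one distribution serves for all small $\epsilon$, and neither subclasses nor extra attributes are needed.

**Theorem 4.3** *Let $G$ be a criterion with a continuous, negative second derivative on $(0,1)$. There is $c_G>0$ such that the following holds for all sufficiently large $k$. Let $X=[0,1]\times[0,2k)$, let $F$ be the class of all axis-parallel thresholds, and let $f(y,z)=1$ exactly when $\lfloor z\rfloor$ is even. Then $f$ has an exact tree with $2k-1$ internal nodes and satisfies the Weak Hypothesis Assumption with $\gamma=1/(4k-2)$. Nevertheless, there is a distribution on which, for every $\epsilon\le e^{-20}$, $\mathbf{TopDown}_{F,G}$ needs at least $(1/\epsilon)^{c_Gk^2}$ splits to reach error $\epsilon$.*

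For the square-root criterion, Theorems 4.2(b) and 4.3 match the upper bound of [10], up to the constant in the exponent. For entropy and Gini in infinite rank we prove only lower bounds. In finite rank we do not determine how the constants depend on $\gamma$.

## 5 Proof of the Main Results

We first estimate the gains, and then prove the upper bounds. The lower bounds share one idea. The target depends on a few attributes, each of which has small gain when tested alone. The remaining tests are unnecessary, but we choose the distribution so that one of them keeps offering a larger gain.

### 5.1 Estimates for the Gain.

To each standard criterion we attach a scale $K$, defined on nodes, and a function $W$:

| criterion | $K$ | $W(\rho)$ |
|---|---|---|
| square root | $\sqrt{ab}$ | $1$ |
| entropy | $m$ | $\ln\rho$ |
| Gini | $m^2/w$ | $\rho$ |

**Lemma 5.1** *Let $G$ be a standard criterion, and let a node have mass vector $v=(a,b)$ with $a,b>0$.*

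*(a) Under the Weak Hypothesis Assumption, some test has gain at least $\gamma^2K$.*

*(b) For $p\ge2$, cutting off a fraction $1/p$ of the majority class, and nothing else, has gain at most $4K/p$.*

*(c) If $0<u\le1/2$, $\rho\ge2$ and $\rho a\le b$, then $D_v(ua,ub/\rho)=\Theta(KuW(\rho))$, with absolute constants.*

Part (a) is essentially the local estimate of [10]. The proof of the lemma is a calculation, given in the Appendix.

Part (c) explains why the criteria differ. Consider a piece whose odds are $\rho$ times those of the node. It can compete with a weak hypothesis while holding a fraction only of order $1/W(\rho)$ of the positive examples. The faster $W$ grows, the more such pieces there can be.

### 5.2 Upper Bounds from the Shape of the Tree.

In this subsection $r=r(H)$ is finite, and implied constants depend on $H$, $k$ and $\gamma$.

Choose $n_0$ such that $Y$ carries no $(r+1,n_0)$-comb over $H$, and put $n=n_0+2k$. Then $X$ carries no $(r+1,n)$-comb over $F$. Indeed, the functions $h_1,\dots,h_n$ in Definition 2 are distinct, so at most $2k$ of them are attributes or negated attributes. Deleting these only enlarges the remaining sets. Doing so at every level and projecting to $Y$ would give an $(r+1,n_0)$-comb over $H$.

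Consider a tree over $F$ whose nodes are all nonempty. The *level* of a node is the largest $j\le r$ such that it carries a $(j,n)$-comb over $F$. Levels do not increase down the tree. The *trunk* of a node $v$ consists of $v$ and its descendants of the same level. An *offshoot* is a child of a trunk node that lies outside the trunk.

**Lemma 5.2** *The trunk of $v$ is a union of at most $2^n$ downward paths from $v$. A node of level $0$ has at most $2^n$ leaves below it. A tree of depth $d\ge1$ has $O(d^r)$ nodes.*

**Proof:** Let $v$ have level $j$. Suppose that a downward path from $v$ meets $n$ nodes with both children in the trunk. Let $h_1,\dots,h_n$ be their tests, negated if necessary so that the path follows the answer $0$. The $i$th set of Definition 2 then contains a trunk node, and so carries a $(j,n)$-comb. This gives $v$ level at least $j+1$, a contradiction. Hence the trunk branches fewer than $n$ times along any path, which proves the first claim.

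At level $0$ there are no offshoots, which proves the second. At higher levels there are $O(d)$ trunk nodes and $O(d)$ offshoots, each of lower level. The third claim follows by induction. □(Lemma 5.2)

For $0<\lambda\le1/2$, put $\Lambda=\ln(e/\lambda)$. Let $T_\lambda$ be the algorithm's tree at the first moment when no split has gain $\lambda$ or more. This moment exists because the gains sum to at most $1$. By Lemma 5.1(a),
$$\text{gain at }v\ \ge\ \max(\lambda,\gamma^2K(v))\quad\text{for internal }v,\qquad \gamma^2K(\ell)<\lambda\quad\text{for leaves }\ell. \tag{2}$$
In passing from a node to either child, $\Phi$ falls by at least the gain. In particular, $\lambda\le\Phi\le1$ at every internal node.

For the square root we have $K=\Phi$. So $\Phi$ shrinks by a factor $1-\gamma^2$ at each step, and $T_\lambda$ has depth $O(\Lambda)$.

For entropy we have $\Phi\le m\ln(e/m)\le2\sqrt m$. At an internal node this gives $m\ge\lambda^2/4$, and then $\Phi\le3\Lambda m$. So $\Phi$ shrinks by a factor $1-\gamma^2/(3\Lambda)$ at each step, and the depth is $O(\Lambda^2)$.

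By Lemma 5.2, the two trees have $O(\Lambda^r)$ and $O(\Lambda^{2r})$ nodes. In both cases $m\le K$, so each leaf contributes at most $\lambda/\gamma^2$ to the error. Taking $\lambda=\epsilon^2$ proves the first two upper bounds of Theorem 4.1. If $r=0$, every tree has at most $2^n$ leaves, and by Lemma 5.1(a) each of the three algorithms halts only at error zero.

For Gini, raising the depth to the power $r$ would be wasteful. A long path can shed only light subtrees, and the square root of the weight measures this trade-off.

**Lemma 5.3** *Let $G$ be the Gini criterion. Let $v_0,\dots,v_d$ be a downward path in $T_\lambda$, let $w=w(v_0)$, and let $v_i'$ be the sibling of $v_{i+1}$. Then*
$$d=O\big(\sqrt{w/\lambda}\big)\qquad\text{and}\qquad\sum_{i<d}\sqrt{w(v_i')}=O\big(\Lambda\sqrt w\big).$$

**Proof:** Here $\Phi\le m$. The steps with $\Phi(v_i)\in(x/2,x]$ have total gain at most $x$. By (2), each has gain at least $\max(\lambda,\gamma^2x^2/(4w))$. So there are at most $\min(x/\lambda,\,4w/(\gamma^2x))$ of them. Summing over $x=1,\frac12,\frac14,\dots$ gives the first bound.

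For the second, write $w_i=w(v_i)$, $m_i=m(v_i)$ and $w_i'=w(v_i')$. A step with $w_i'\ge\gamma^2w_i/8$ shrinks the weight on the path by a factor $1-\gamma^2/8$. Such steps contribute $O(\sqrt w)$ in total.

Consider any other step. By symmetry, suppose that the positives are the minority at $v_i$, so that $q=m_i/w_i>0$. Let $q'$ and $a'=q'w_i'$ be the positive fraction and positive mass of $v_i'$. Writing out the Gini gain, we obtain from (2)
$$\gamma^2w_iq^2\ \le\ \frac{w_i'(q'-q)^2}{1-w_i'/w_i}\ \le\ 2w_i'(q'-q)^2.$$
This forces $|q'-q|\ge2q$, and therefore $q'>q$. Hence $\gamma^2m_i^2/w_i\le2a'^2/w_i'$. Since $m_{i+1}\le m_i-a'$, we get
$$\sqrt{w_i'}\ \le\ \frac{\sqrt{2w}}{\gamma}\left(1-\frac{m_{i+1}}{m_i}\right).$$
The $m_i$ do not increase, $m_0\le1$, and $m_{d-1}\ge\lambda$. Bound the last factor by $\ln(m_i/m_{i+1})$ for $i<d-1$, and by $1$ for $i=d-1$. These factors then sum to at most $\Lambda$. □(Lemma 5.3)

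Let $v$ be an internal node of $T_\lambda$, of level $j$ and weight $w\ge\lambda$. Each offshoot of its trunk is a sibling along one of the paths of Lemma 5.2, or a child of the last node of such a path. So there are $O(\sqrt{w/\lambda})$ trunk nodes and offshoots, and the square roots of the weights of the offshoots sum to $O(\Lambda\sqrt w)$. The trunk contains at most $2^n$ leaves of $T_\lambda$, and subtrees of level $0$ have bounded size. Induction on $j$ now gives
$$\sum_{\text{leaves }\ell\text{ below }v}\sqrt{w(\ell)}=O(\Lambda^j\sqrt w),$$
and shows that for $j\ge1$ the subtree at $v$ has $O(\Lambda^{j-1}\sqrt{w/\lambda})$ internal nodes.

By (2), every leaf has $m(\ell)\le\sqrt{\lambda w(\ell)}/\gamma$. So $T_\lambda$ has error $O(\sqrt\lambda\,\Lambda^r)$ and size $O(\Lambda^{r-1}/\sqrt\lambda)$. Taking $\sqrt\lambda=c\epsilon/L^r$, for a small constant $c$, proves the last upper bound of Theorem 4.1.

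### 5.3 A Regular Pattern in Every Class of Finite Rank.

A comb does not say how a test behaves outside the branch where it is used, and the algorithm might find a better use for it elsewhere. We therefore make the comb regular, by a Ramsey argument of the kind used for indiscernible trees in model theory [14]. Write $[n]=\{1,\dots,n\}$, and let $\sigma\wedge\eta$ be the longest common prefix of two sequences.

**Lemma 5.4** *Let $H$ have rank $r$, where $1\le r<\infty$. For every $n$ there are distinct points $y_\eta$, for $\eta\in[n]^r$, and functions $h_\sigma\in H$, for $\sigma\in[n]^j$ and $1\le j\le r$, such that $h_\sigma(y_\eta)$ depends only on $|\sigma|$ and $|\sigma\wedge\eta|$. The value is $1$ if $|\sigma\wedge\eta|=|\sigma|$, and $0$ if $|\sigma\wedge\eta|=|\sigma|-1$.*

**Proof:** Since the rank is finite, we may enlarge $n$ so that $H$ does not contain $\lfloor n/2\rfloor$ thresholds.

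An $(r,M)$-comb provides functions $g_\alpha$, for $\alpha\in[M]^j$, and points $p_\beta$, for $\beta\in[M]^r$. We have $g_\alpha(p_\beta)=1$ if $\beta$ extends $\alpha$. We have $g_\alpha(p_\beta)=0$ if $\beta$ first differs from $\alpha$ at the last position of $\alpha$ and is larger there.

Color each subset of $[M]$ of size at most $2r$ by the table of values $g_\alpha(p_\beta)$ on sequences drawn from it, naming its elements by their order. For large $M$, Ramsey's theorem gives a set $I$ of any prescribed size such that, for sequences drawn from $I$, the value depends only on $|\alpha|$ and the relative order of the entries of $\alpha$ and $\beta$.

List the nonempty sequences over $[n]$ of length at most $r$ lexicographically, with prefixes before their extensions. Number them by increasing elements $\iota(\sigma)$ of $I$. Put
$$\hat\sigma=(\iota(\sigma_1),\iota(\sigma_1\sigma_2),\dots,\iota(\sigma)),\qquad h_\sigma=g_{\hat\sigma},\qquad y_\eta=p_{\hat\eta}.$$
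Suppose that $i=|\sigma\wedge\eta|<|\sigma|$. The sequences $\hat\sigma$ and $\hat\eta$ are increasing and agree in their first $i$ entries. All remaining entries of one lie below all remaining entries of the other. So $h_\sigma(y_\eta)$ depends only on $|\sigma|$, on $i$, and on whether $\sigma_{i+1}<\eta_{i+1}$.

If this last comparison mattered, letting $\sigma_{i+1}$ run over odd values and $\eta_{i+1}$ over even values would give $\lfloor n/2\rfloor$ thresholds, possibly after negation. So it does not matter. The two stated values come from the comb, and they show that the points are distinct. □(Lemma 5.4)

### 5.4 Forcing the Algorithm to Follow the Pattern.

We now place positive and negative mass on the points of Lemma 5.4. The boolean attributes that determine the labels are added in Section 5.5.

The construction uses numbers $R\ge2$ and $0<\theta\le1/4$, one of the three functions $W$, and a finite set $\Sigma$ of sequences of length at most $r$. The set $\Sigma$ is a tree rooted at the empty sequence. Each $\sigma\in\Sigma$ with $|\sigma|<r$ has children $\sigma1,\dots,\sigma n_\sigma$, where $n_\sigma\ge1$.

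We define vectors $s_\sigma$ with odds $R^{|\sigma|-r}$. The vector $s_\emptyset$ has weight $1$. Given $s_\sigma$ with $|\sigma|<r$, put $v_{\sigma,1}=s_\sigma$. If $v_{\sigma,i}=(a,b)$ and $i\le n_\sigma$, define
$$\rho_i=\frac{R^{|\sigma|+1-r}}{a/b},\qquad u_i=\frac{\theta}{W(\rho_i)},\qquad s_{\sigma i}=\left(u_ia,\ \frac{u_ib}{\rho_i}\right),\qquad v_{\sigma,i+1}=v_{\sigma,i}-s_{\sigma i}.$$
Then $\rho_1=R$ and $\rho_{i+1}=\rho_i(1-u_i/\rho_i)/(1-u_i)$. By induction, $\rho_i\ge2$, $u_i<1/2$, and
$$1+u_i/2\ \le\ \rho_{i+1}/\rho_i\ \le\ 1+2u_i. \tag{3}$$

Apply Lemma 5.4 with $n>\max n_\sigma$, and keep only the tests $h_\sigma$ with $\sigma\in\Sigma$. For $\sigma\in\Sigma$ of length $r$, put mass $s_\sigma$ on $y_\sigma$, and call this a *terminal point*. For shorter $\sigma\in\Sigma$, put the leftover mass $v_{\sigma,n_\sigma+1}$ on $y_{\sigma n\cdots n}$. We ignore points of mass zero.

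The *block* $B_\sigma$ is the set of points whose index extends $\sigma$. Its mass vector is $s_\sigma$, and its *sub-blocks* are the sets $B_{\sigma i}$ with $i\le n_\sigma$. They have equal odds and strictly decreasing weights. Each has $R$ times the odds of $B_\sigma$, and at most a fraction $\theta/W(R)<1/2$ of its positives.

For $i\le n_\sigma$, the *stage* $V_{\sigma,i}$ is $B_\sigma$ with its first $i-1$ sub-blocks removed. Its mass vector is $v_{\sigma,i}$. The *planned split* of this stage cuts off $B_{\sigma i}$, and the test $h_{\sigma i}$ makes it.

**Lemma 5.5** *Suppose that either*

*(i) $G$ is a standard criterion, $W$ is its associated function, and $\theta$ is a sufficiently small absolute constant; or*

*(ii) $G$ is strictly concave, $W=1$, $R=2$, and $\theta$ is sufficiently small in terms of $G$ and $r$.*

*Let $V=V_{\sigma,i}$ be a stage, let $C\subset V$ be a block with index longer than $\sigma$, and let $C'$ be a sub-block of $C$. Then $D_V(C')<D_V(C)$.*

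**Proof:** Let $C$ hold a fraction $u\le1/2$ of the positives of $V$, at $\rho\ge2$ times the odds of $V$. The corresponding numbers for $C'$ are at most $\theta u/W(R)$ and exactly $\rho R$. Both blocks have odds at most $1$. Each of the three functions satisfies $W(\rho R)\le3W(\rho)W(R)$. So Lemma 5.1(c) gives $D_V(C')=O(\theta)D_V(C)$, which proves case (i). Case (ii) is proved in the Appendix. □(Lemma 5.5)

**Lemma 5.6** *Under either hypothesis of Lemma 5.5, the planned split of a stage has strictly larger gain than any other partition of that stage by one of the tests $h_{\sigma'}$, $\sigma'\in\Sigma$.*

**Proof:** Let $V=V_{\sigma,i}$. By Lemma 5.4, $h_{\sigma'}$ is constant on $V$ unless $\sigma'$ extends $\sigma j$ for some $j\ge i$. In that case, let
$$B_{\sigma j}=C_1\supset C_2\supset\dots\supset C_d=B_{\sigma'}$$
be the blocks along $\sigma'$, and put $C_{d+1}=\emptyset$. The test is constant on $V\setminus C_1$ and on each *ring* $C_l\setminus C_{l+1}$. A ring keeps at least half of the positives of its block, so its odds are at least half the odds of that block.

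Let $S$ be the side of the test that avoids $V\setminus C_1$, and assume that it is nonempty. It is a union of rings. If its outermost ring is that of $C_l$, then $S=C_l\setminus S'$, where $S'$ is a union of later rings.

Since $R\ge2$, every later ring has odds at least those of $C_l$. So the odds of $S$ are at most those of $C_l$. They are also at least half those of $C_l$, and hence at least those of $V$. Therefore $[S]=\alpha[C_l]+\mu[V]$ with $\alpha,\mu\ge0$. Comparing positive masses gives $\alpha+\mu\le1$, with strict inequality unless $S=C_l$. Hence
$$D_V(S)\le D_V(C_l)\le D_V(C_1)\le D_V(B_{\sigma i}).$$
The first and last inequalities follow from (1), and the middle one from Lemma 5.5. The gains of these blocks are positive, so equality throughout forces $S=B_{\sigma i}$. □(Lemma 5.6)

### 5.5 Hiding the Target and Counting the Splits.

**Proof of the lower bounds of Theorem 4.1:** Fix $\theta$ as in Lemma 5.5(i), and let $p\ge2$ be a large absolute constant. We use $k_0=2p$ attributes $z,z'\in\{0,1\}^p$, and set any others to zero. The target is
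$$f=1\iff z=0\text{ and }z'\ne0.$$
Testing the attributes in order computes $f$ with $2p$ internal nodes.

The target is also the sign of $\sum z_j'-p\sum z_j-\frac12$, which always has absolute value at least $1/2$. In terms of $\pm1$-valued attributes and a constant, the absolute values of the coefficients sum to at most $2p^2$. So on every distribution some literal or constant has correlation at least $1/(4p^2)$ with $f$. We take $\gamma_0=1/(8p^2)$.

To draw an example, first draw the point $y$ and the label as in Section 5.4. Let $e$ and $e'$ be independent, uniformly random unit vectors in $\{0,1\}^p$.

- A positive example has $(z,z')=(0,e')$.
- An *ordinary* negative example has $(z,z')=(e,e')$.
- A *hidden* negative example has $(z,z')=(0,0)$.

Hidden negatives occur only at terminal points. Their mass $\delta_\eta$ at $y_\eta$ is at most a fraction $1/(2p)$ of the negative mass there.

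Consider a stage with vector $v=(a,b)$ and hidden mass $\delta$. Note that $a\le b$. A test $z_j$ cuts off $(0,(b-\delta)/p)$. A test $z_j'$ cuts off $(a,b-\delta)/p$, so by (1) its gain is at most
$$D_v(a,b-\delta)/p=D_v(0,\delta)/p. \tag{4}$$
By (1) and Lemma 5.1(b), both gains are at most $4K/p$. By Lemma 5.1(c), the planned split has gain $\Theta(\theta K)$, which is larger once $p$ is large enough.

With Lemma 5.6, this shows that whenever the algorithm splits a stage, it makes the planned split. The root is a stage. Therefore, until all $|\Sigma|-1$ planned splits have been made, some leaf is a stage, and this leaf contains an entire terminal point. It remains to choose the parameters so that the error exceeds $\epsilon$ throughout this period. We assume that $\epsilon$ is small in terms of $r$.

*Square root.* Take $R=2$, $\delta_\eta=0$, and $n_\sigma=N=\lfloor L/(2r)\rfloor$ for all $\sigma$. A terminal point has odds $1$, and its minority mass is at least
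$$2^{-r-1}\theta^r(1-\theta)^{rN}\ \ge\ 2^{-r-1}\theta^r\sqrt\epsilon\ >\ \epsilon.$$
So at least $N^r=\Omega(L^r)$ splits are needed.

*Entropy.* Take $N=\lfloor L/(4r)\rfloor$, $R=e^N$, $\delta_\eta=0$ and $n_\sigma=N^2$. Then $u_i\le\theta/N$. By (3), $\ln\rho_i\le2N$ for $i\le N^2$, so also $u_i\ge\theta/(2N)$. Each sub-block therefore holds at least a fraction
$$\frac{\theta}{2N}\left(1-\frac\theta N\right)^{N^2}\ge e^{-N}$$
of the positives of its parent. The root has positive mass at least $e^{-rN}/2$. So each terminal point has minority mass at least $e^{-2rN}/2\ge\sqrt\epsilon/2>\epsilon$. At least $N^{2r}=\Omega(L^{2r})$ splits are needed.

*Gini.* Take $R=2$. Let $\pi(\sigma)$ be the product of the entries of $\sigma$, and let $\Sigma$ consist of the sequences with $\pi(\sigma)\le N$, for an $N$ chosen below. Implied constants now depend only on $r$.

By (3), $\rho_{i+1}-\rho_i$ lies in $[\theta/2,2\theta]$, so $\rho_i=\Theta(i)$. The fraction of a block's negatives that lies in its $i$th sub-block is
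$$\frac{\theta}{\rho_i^2}\prod_{l<i}\left(1-\frac{\theta}{\rho_l^2}\right)=\Theta(i^{-2}).$$
All blocks have odds in $[2^{-r},1]$, so both coordinates of $s_\sigma$ are $\Theta(\pi(\sigma)^{-2})$. The planned split of a stage $v_{\sigma,i}=(a,b)$ has gain $\Theta(a^2/b)=\Theta(b/\rho_i^2)$. This is the order of the negative mass of $s_{\sigma i}$, so every planned split has gain $\Omega(N^{-2})$.

Put $\delta_\eta=\kappa/(N\pi(\eta))$ for a small constant $\kappa>0$. Since $\pi(\eta)\le N$, this respects the limit on hidden mass.

Suppose that a terminal point, with vector $(a,b)$ and hidden mass $\delta$, has become a node. Its ordinary negatives form $p$ groups, one for each $z_j$, of mass $(b-\delta)/p>\delta$ each. As long as a group remains, the argument for (4) shows that removing it is strictly better than testing any $z_j'$. So the groups are removed first, leaving a node with vector $(a,\delta)$.

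At that node only the tests $z_j'$ are nonconstant. By Lemma 5.1(b), their gain is at most $4\delta^2/(pa)=O(\kappa^2N^{-2})$. For small $\kappa$ this is below every planned gain, so the node is not split while a planned split remains.

Until all planned splits are made, then, the positives and hidden negatives of each terminal point share a leaf. The error is therefore at least
$$\sum_\eta\delta_\eta\ \ge\ \frac\kappa N\Bigg(\sum_{i\le N^{1/r}}\frac1i\Bigg)^r\ \ge\ \frac\kappa N\left(\frac{\ln N}r\right)^r.$$
This exceeds $\epsilon$ for $N=\lfloor cL^r/\epsilon\rfloor$, where $c$ is a small constant. By restricting only the first $r-1$ entries to be at most $N^{1/r}$, we see that there are at least $\frac N2(\frac{\ln N}r)^{r-1}$ terminal points. So $\Omega(L^{2r-1}/\epsilon)$ splits are needed. □(Theorem 4.1)

For a general criterion Lemma 5.1 is not available, and we use the majority function as the target.

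**Lemma 5.7** *Let $k\ge5$ be odd, and let $f$ be the majority of $z_1,\dots,z_k$. Then the Weak Hypothesis Assumption holds with $\gamma=1/(2k)$. Given $y$ and the label, let $z$ be uniform among the vectors with exactly $(k+1)/2$ entries equal to the label. Suppose that a node depends only on $y$, and that some test cuts off fractions $x_+$ of its positives and $x_-$ of its negatives, where $x_+-x_-\ge4/k$. Then every $z_j$ has at most a quarter of the gain of this test.*

**Proof:** On every input, a uniformly random attribute agrees with $f$ with probability at least $\frac12+\frac1{2k}$. This gives the first claim.

At the node, $z_j$ cuts off the fractions
$$\left(\tfrac12+\tfrac1{2k},\ \tfrac12-\tfrac1{2k}\right)=\alpha(x_+,x_-)+\mu(1,1),$$
where $\alpha=1/(k(x_+-x_-))\le1/4$ and $\mu=\frac12+\frac1{2k}-\alpha x_+\in[\frac14,\frac34]$. Now apply (1). □(Lemma 5.7)

**Proof of Theorem 4.2(a):** Use the construction of Lemma 5.5(ii). Every planned split has $x_+-x_-\ge\theta/2$. Apply Lemma 5.7 with an odd $k\ge8/\theta$. With Lemma 5.6, it shows that every split of a stage is the planned one. The count given above for the square root now applies unchanged. □(Theorem 4.2(a))

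### 5.6 Thresholds: A Self-Similar Distribution.

We construct a distribution on $[0,1]$ for which every strictly concave criterion prefers the midpoint of every dyadic interval.

Fix $0<\beta\le1/10$. Call a binary digit *up* if it is $0$ in an odd position or $1$ in an even position, and *down* otherwise. The label is a fair coin. Given the label, the digits of $y$ are independent. Each is up with probability $\frac12+\beta$ for a positive example, and $\frac12-\beta$ for a negative one.

**Lemma 5.8** *For every strictly concave criterion and every dyadic interval $I$, the midpoint is the unique threshold on $y$ of largest gain in $I$. For this split, $|x_+-x_-|=2\beta$.*

**Proof:** Let $v=[I]$, and let $s$ be the mass vector of the left half of $I$. The first and last quarters of $I$ are each specified by one up digit and one down digit. Both therefore have mass vector $\kappa v$, where $\kappa=\frac14-\beta^2$.

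We claim that for every $\xi\in I$, the mass vector of $I\cap[0,\xi]$ lies in the triangle with vertices $0,s,v$. For dyadic $\xi$ we use induction on the number of halvings needed to make $\xi$ an endpoint. The claim is clear for the endpoints of $I$. If $\xi$ is in the left half, the claim for that half puts the vector in the triangle $0,\kappa v,s$. If $\xi$ is in the right half, it puts the vector in the triangle $s,(1-\kappa)v,v$. Both lie inside the triangle $0,s,v$. The distribution has no atoms, so the claim extends to all $\xi$ by continuity.

The vector increases strictly with $\xi$, so it equals $s$ only at the midpoint. The first assertion now follows from (1), and the second from the definition. □(Lemma 5.8)

This nesting of triangles is the one that generates the Koch curve.

The *height* of a dyadic interval is the number of up digits minus the number of down digits that specify it. Put $J=\lfloor1/(5\beta)\rfloor\ge2$. Call an interval *central* if it and all its dyadic ancestors have heights in $[-J,J]$. An interval of height $d$ has odds $\big(\frac{1+2\beta}{1-2\beta}\big)^d$, and $\ln\frac{1+2\beta}{1-2\beta}\le5\beta$. So a central interval has odds in $[1/e,e]$, and positive fraction in $[\frac14,\frac34]$.

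**Lemma 5.9** *Let $\epsilon\le e^{-20}$ and $n=\lfloor\ln(1/(16\epsilon))/(65\beta^2)\rfloor$. Suppose that whenever the algorithm splits a node that is a central interval of depth at most $n$, it splits at the midpoint. Then it needs at least $(1/\epsilon)^{1/(200\beta^2)}$ splits to reach error $\epsilon$.*

**Proof:** Let $N$ be the number of central intervals of depth $n$, and let $\varphi=\pi/(2J+2)$. The function $\cos(\varphi d)$ vanishes at $d=\pm(J+1)$, and
$$\cos(\varphi(d-1))+\cos(\varphi(d+1))=2\cos\varphi\,\cos(\varphi d).$$
Its sum over the heights of the central intervals of depth $n$ is therefore $(2\cos\varphi)^n$, and so $N\ge(2\cos\varphi)^n$. We have $\varphi\le\pi/6$ and $\cos\varphi\ge e^{-\varphi^2}\ge e^{-62\beta^2}$. Hence
$$N\ge3^{n/2}\qquad\text{and}\qquad N\ge2^ne^{-62\beta^2n}.$$
Each of these intervals has minority mass at least
$$\tfrac12e^{-1/2}\left(\tfrac14-\beta^2\right)^{n/2}\ \ge\ \tfrac14\,2^{-n}e^{-3\beta^2n}.$$

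After at most $N/2$ splits, at least half of them are not internal nodes. Each such interval lies inside one leaf, because its dyadic ancestors are central and are split only at their midpoints. The error is thus at least $\frac18e^{-65\beta^2n}\ge2\epsilon$. Finally, $n\ge L/(100\beta^2)\ge20$, so $N/2\ge e^{n/2}\ge e^{L/(200\beta^2)}$. □(Lemma 5.9)

**Proof of Theorem 4.2(b):** Let $k'$ be the largest odd integer at most $1/(2\gamma)$, and put $\beta=2/k'\le5\gamma$. Let $n$ be as in Lemma 5.9. The class $H$ contains $2^{n+1}$ thresholds. Keep only these, and identify their points, in order, with the dyadic intervals of depth $n+1$. Add $k'$ attributes as in Lemma 5.7. By Lemmas 5.7 and 5.8, the midpoint is the unique best split of every dyadic interval of depth at most $n$. Lemma 5.9 gives the bound. □(Theorem 4.2(b))

**Proof of Theorem 4.3:** The cuts at $z=1,\dots,2k-1$ give an exact tree. In $\pm1$ notation, $f$ is the alternating sum of these $2k-1$ thresholds. On any distribution, one of them or its negation therefore has correlation at least $1/(2k-1)$ with $f$. This gives the stated advantage.

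Draw the label and $y$ as above, with $\beta$ chosen below. Group the stripes into $k$ consecutive pairs. Independently of $y$ and the label, choose pair $j$ with probability
$$\omega_j=\min(j,\,k+1-j)/Z,$$
where the normalizing constant satisfies $Z\ge k^2/4$. Let $z$ be the center of the stripe of that pair with the required label. Write $\Pi_j=\omega_1+\dots+\omega_j$.

Consider a node $I\times[0,2k)$, where $I$ is central, with weight $w$ and positive fraction $q\in[\frac14,\frac34]$. A split with fractions $x_+$ and $x_-$ has Gini gain
$$wq^2(1-q)^2\,\frac{(x_+-x_-)^2}{\tau(1-\tau)},\qquad\text{where }\tau=qx_++(1-q)x_-. \tag{5}$$
So the midpoint of $I$ has Gini gain at least $w\beta^2/2$.

A threshold on $z$ either has $x_+=x_-$ and no gain, or has $(x_+,x_-)=(\Pi_j,\Pi_{j-1})$ for some $j$. By symmetry we may assume that $j\le(k+1)/2$. Then
$$x_+-x_-=j/Z,\qquad \tau\ge\Pi_j/4\ge j^2/(8Z),\qquad 1-\tau\ge1/8.$$
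By (5), the Gini gain of this threshold is at most $4w/Z\le16w/k^2$.

To pass from Gini to $G$, note that there are constants $0<c_1\le c_2$ such that
$$c_1(x-q)^2\le G(q)+G'(q)(x-q)-G(x)\le c_2(x-q)^2$$
for all $q\in[\frac14,\frac34]$ and $x\in[0,1]$. For $x\in[\frac18,\frac78]$ this is Taylor's theorem. Outside that interval, the middle expression is bounded and increases away from $q$. Averaging over the two children shows that the $G$-gain of any split of our node lies between $c_1$ and $c_2$ times its Gini gain.

Put $\beta=6\sqrt{c_2/c_1}/k$, which is at most $1/10$ for large $k$. The midpoint of $I$ then beats every threshold on $z$. By Lemma 5.8, it also beats every other threshold on $y$. Lemma 5.9 gives the theorem with $c_G=c_1/(7200c_2)$. □(Theorem 4.3)

## Appendix

**Proof of Lemma 5.1:** Let a split cut off fractions $x_+$ and $x_-$ of the two classes. Put $\tau=qx_++(1-q)x_-$ and
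$$Q=\frac{(x_+-x_-)^2}{\tau(1-\tau)}.$$
The square-root, entropy and Gini gains are
$$D_{\rm sq}=\frac{\sqrt{ab}}2\left[(\sqrt{x_+}-\sqrt{x_-})^2+(\sqrt{1-x_+}-\sqrt{1-x_-})^2\right],$$
$$D_{\rm ent}=a\,\mathrm{kl}(x_+\|\tau)+b\,\mathrm{kl}(x_-\|\tau),\qquad D_{\rm Gini}=wq^2(1-q)^2Q,$$
where $\mathrm{kl}$ is the binary relative entropy. Pinsker's inequality and the bound $\mathrm{kl}(x\|\tau)\le(x-\tau)^2/(\tau(1-\tau))$ give
$$2wq(1-q)(x_+-x_-)^2\ \le\ D_{\rm ent}\ \le\ wq(1-q)Q.$$
We also use $m/2\le wq(1-q)\le m$.

(a) As in [10], apply the Weak Hypothesis Assumption to the distribution at the node, reweighted so that the two classes have equal mass. This gives a test with $x_+-x_-\ge2\gamma$. Each square in $D_{\rm sq}$ is then at least $\gamma^2$. Also $D_{\rm ent}\ge4\gamma^2m$, and $Q\ge16\gamma^2$ gives $D_{\rm Gini}\ge4\gamma^2m^2/w$.

(b) Assume that $a\le b$, so that $x_+=0$ and $x_-=1/p$. Then $D_{\rm sq}=K(1-\sqrt{1-1/p})\le K/p$. Since $1/(2p)\le\tau\le1/2$, we have $Q\le4/p$, which gives the other two bounds.

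(c) Here $x_+=u$, $x_-=u/\rho$ and $q\le1/(\rho+1)$. Therefore
$$u/2\le x_+-x_-\le u,\qquad u/\rho\le\tau\le2u/(\rho+1)\le1/2.$$
So $Q=\Theta(u\rho)$, which settles Gini. In $D_{\rm sq}$, the first square is $u(1-\rho^{-1/2})^2=\Theta(u)$ and the second is at most $u$.

For entropy, $\tau$ minimizes $a\,\mathrm{kl}(x_+\|x)+b\,\mathrm{kl}(x_-\|x)$ over $x$. Hence $D_{\rm ent}\le a\,\mathrm{kl}(x_+\|x_-)\le au\ln\rho$. In the other direction, put $\zeta=u/\tau$, so that $\zeta\ge(\rho+1)/2\ge\max(3/2,\sqrt\rho)$. Then
$$D_{\rm ent}\ \ge\ a\,\mathrm{kl}(u\|\tau)\ \ge\ au(\ln\zeta-1+1/\zeta)\ =\ \Omega(au\ln\zeta)\ =\ \Omega(au\ln\rho).$$
□(Lemma 5.1)

**Proof of Lemma 5.5, case (ii):** Write $v=[V]$, $s=[C]$ and $s'=[C']$, and let $q$ be the positive fraction of $V$. Let $g_q$ be the supporting line to $G$ at $q$ whose slope is the right derivative. For a vector with weight $w$ and positive fraction $x$, define
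$$E=w\,(g_q(x)-G(x)).$$
The function $E$ is nonnegative, convex and homogeneous. Moreover $E(v)=0$ and $D_v(s)=E(s)+E(v-s)$. We compare the two terms separately.

Let $C$ have odds $o$, and let $q_0<q_1<q_2$ be the positive fractions corresponding to odds $o/2$, $o$ and $2o$. Then $q\le q_0$. Write
$$g_q-G=(g_q-g_{q_0})+(g_{q_0}-G).$$
The first summand is affine, nondecreasing, and nonnegative at $q_0$. Its value at $q_2$ is therefore at most $(q_2-q_0)/(q_1-q_0)$ times its value at $q_1$. The second summand does not depend on $q$, and is positive at $q_1$ by strict concavity. There are at most $r$ possible values of $o$, so for some $M=M(G,r)$,
$$(g_q-G)(q_2)\le M\,(g_q-G)(q_1).$$
Since $w(C')\le\theta w(C)$, we get $E(s')\le\theta ME(s)<E(s)$ whenever $\theta<1/M$.

For the second term, use coordinates in which $v=(1,1)$. Then $s=(u,u/\rho)$ and $s'=\kappa(u,u/(2\rho))$, where $\rho\ge2$ and $\kappa\le\theta$. Thus $s'=\alpha s-\nu v$, with
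$$\alpha=\kappa\,\frac{1-1/(2\rho)}{1-1/\rho}\le\frac{3\theta}2<1,\qquad\nu=(\alpha-\kappa)u\ge0.$$
It follows that $v-s'=\alpha(v-s)+(1+\nu-\alpha)v$. Convexity and homogeneity give $E(v-s')\le\alpha E(v-s)\le E(v-s)$. Adding the two comparisons proves the claim. □(Lemma 5.5)
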